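\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem,parskip}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{{\rm d}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\fX}{\overrightarrow{X}}

\title{The Critical Cross-Entropy for Deterministic\\ Classifier Guidance is $\exp(-\widetilde\Theta(d^{2/3}))$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
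\maketitle

\begin{abstract}
Classifier guidance steers a diffusion model with the gradient of a classifier that was trained only to have small cross-entropy. Sahu, Banerjee and Wu justified this for the stochastic sampler. If the log-probability of the classifier obeys the gradient and Hessian-trace bounds of the true posterior, then conditional KL divergence $\varepsilon^2$ gives sampling error $\widetilde O(d\varepsilon)$ in dimension $d$.

We determine what the same assumptions give for the deterministic sampler. We construct a classifier that satisfies all of them, has conditional KL divergence $\exp(-\widetilde\Omega(d^{2/3}))$ at every noise level, and leads both the probability flow ODE and finely discretized DDIM to the \emph{wrong class} with probability $1-1/d$. The data consist of two points, the unconditional score is exact, and the guidance strength is one. We then prove that the exponent $2/3$ is optimal. For every bounded data distribution, conditional KL divergence $\exp(-\widetilde O(d^{2/3}))$ keeps the guided ODE close to the exact trajectory with high probability. This requires no Lipschitz bound on the guidance vector. More generally, if the Hessian trace is of order $L\in[d,d^2]$, the critical value of $\log(1/\varepsilon)$ is $\min\{L^{2/3},d\}$ up to logarithmic factors.
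\end{abstract}

\section{Introduction}

\emph{Classifier guidance} turns an unconditional diffusion model \cite{HJA20,SSK21} into a sampler for a class $y$ by adding $\nabla_x\log\hat p_t(y\mid x)$ to the score, where $\hat p_t$ is a classifier for noisy inputs. Dhariwal and Nichol \cite{DN21} gave two versions, one for the stochastic sampler DDPM and one for the deterministic sampler DDIM \cite{SME21}. Both use the same classifier, trained by minimizing cross-entropy.

Training controls the values of the classifier, whereas sampling uses its gradient. Sahu, Banerjee and Wu \cite{SBW26} connected the two. They observed that the Hessian of the true log-posterior has trace $O(d/\sigma_t^2)$ with high probability, where $\sigma_t$ is the noise level, and they required the same of the classifier, together with a gradient bound. An excess cross-entropy (conditional KL divergence) of $\varepsilon^2$ then gives a mean squared guidance error $\widetilde O(d\varepsilon/\sigma_t^2)$. By Girsanov's theorem, the stochastic sampler is accurate once $\varepsilon$ is somewhat smaller than $1/d$.

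Girsanov's theorem does not apply to the deterministic sampler. The usual substitutes are Gr\"onwall's inequality, which is exponential in a Lipschitz constant, and the change of variables formula, which is exponential in the divergence of the drift. The assumptions of \cite{SBW26} give no Lipschitz constant, and they allow a divergence of order $d$. This leaves open the whole range between $\varepsilon\approx1/d$ and $\varepsilon\approx e^{-d}$, and raises two questions:
\begin{enumerate}
\item[Q1] Does the polynomial guarantee of \cite{SBW26} extend to deterministic guidance, at least in the weak sense that samples belong to the requested class?
\item[Q2] If it does not, how small must the cross-entropy error be?
\end{enumerate}

\subsection{Our contributions}

\paragraph{A smooth and extremely accurate classifier can produce the wrong class.}
The answer to Q1 is no. Theorem~\ref{thm:lower} gives a classifier that meets every assumption of \cite{SBW26} with $\varepsilon=\exp(-cd^{2/3}/\log^3d)$, and for which almost all deterministic samples land in the other class. Stochastic guidance with the same classifier is essentially exact.

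\paragraph{The exponent $2/3$ is optimal.}
Theorem~\ref{thm:upper} shows that $\log(1/\varepsilon)\ge d^{2/3}\,\mathrm{polylog}$ suffices for the guided ODE, for all bounded data and all classifiers covered by \cite{SBW26}. This answers Q2. The improvement over $\log(1/\varepsilon)\approx d$ uses the fact that the guidance error is the \emph{gradient} of a small function with a controlled Laplacian.

\paragraph{The tradeoff between smoothness and accuracy.}
Both theorems allow the trace bound $d$ to be relaxed to $L\ge d$. The required value of $\log(1/\varepsilon)$ grows like $L^{2/3}$ until it saturates at $d$ (Corollary~\ref{cor:crit}).

\subsection{Related work}

\paragraph{Guarantees for deterministic samplers.}
Polynomial bounds are known when the Jacobian of the score is also accurate \cite{LWCC24}, when the score estimate has bounded second derivatives \cite{HHL24}, or when stochastic corrector steps are added \cite{CCL23}. For guidance, the condition of \cite{HHL24} is a bound on third derivatives of the classifier. With a Lipschitz estimate alone, the Wasserstein bound of \cite{BDD24} is exponential in the Lipschitz constant. Cont \cite{Con26} obtains stability estimates beyond the Lipschitz regime through regular Lagrangian flows.

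\paragraph{Negative results.}
Small score error does not control the total variation error of a deterministic sampler \cite{LWCC24,LDG24}. In those examples the perturbation is uniformly small, and each sample moves only slightly. Zhou \cite{Zho26} constructs discretized samplers whose Wasserstein errors diverge although their outputs converge in probability. In our example a typical sample moves to another class. Guided ODEs can leave the support when scores are inexact and the guidance strength is large \cite[Theorem~6]{CGC24}, whereas exact guidance stays near the support under the conditions of \cite{CWC26}. Our construction borrows periodic perturbations from \cite{SBW26} and the collapse onto a lattice from \cite{LWCC24}. Hiding an error in a set of exponentially small probability was used against Langevin dynamics in \cite{CCSW26}.

\paragraph{Flows of rough vector fields.}
Our positive result follows the scheme of Crippa and De Lellis \cite{CD08}, with Gaussian averages in place of maximal functions as in \cite{ABT18}. Only one of our two trajectories is typical, so we need an asymmetric estimate in the spirit of \cite{BCD21}. The new point is a gain of $\sqrt{\log(1/\varepsilon)}$ in the effective Lipschitz constant. The dyadic stages of our example resemble self-similar mixing flows \cite{ACM19} run backward. The new difficulty there is to realize the stages by potentials with a small Laplacian in high dimension.

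\subsection{Organization}
Section~\ref{sec:prelim} defines the samplers and the assumptions, and Section~\ref{sec:main} states the results. Appendix~\ref{app:main} contains their proofs, which use the standard estimates collected in Appendix~\ref{app:lemmas}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, $\|\cdot\|_F$ for the Frobenius norm, and $\Delta=\mathrm{Tr}\,\nabla^2$. The symbols $\lesssim$ and $O(\cdot)$ hide universal constants, and a tilde also hides logarithmic factors. The letter $\xi$ denotes a standard Gaussian vector independent of everything else, and $Q_rf(x)=\E f(x+r\xi)$.

\subsection{Deterministic classifier guidance}
Let $(\fX_0,Y)\sim P_{\rm data}$ be a point of $\R^d$ with a label from a finite set. The forward process has marginals $\fX_t=\lambda_t\fX_0+\sigma_t\xi$, where $\lambda_t=e^{-t}$ and $\sigma_t^2=1-e^{-2t}$. We write $p_t$ for the law of $(\fX_t,Y)$ and for its marginals and conditionals. Fix a label $y$, a horizon $T\ge4$ and an early stopping time $\delta\in(0,1/4]$.

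We index samplers by the noise level, so $t$ runs from $T$ down to $\delta$. To isolate the classifier, we use the exact unconditional score, exact initialization and guidance strength one. The \emph{guided ODE} is
\begin{equation}\label{eq:ode}
-\frac{\dd}{\dd t}\hat X_t=\hat X_t+\hat s_t(\hat X_t),\qquad \hat s_t(x)=\nabla\log p_t(x)+\nabla\log\hat p_t(y\mid x),\qquad \hat X_T\sim p_T(\cdot\mid y).
\end{equation}
The \emph{exact trajectory} $X_t$ solves \eqref{eq:ode} with $\hat p=p$ and $X_T=\hat X_T$. It satisfies $X_t\sim p_t(\cdot\mid y)$ \cite{SSK21}. Starting from $N(0,I_d)$ instead changes every probability below by at most $\mathrm{TV}(p_T(\cdot\mid y),N(0,I_d))$.

Put $b=\lambda_t/\sigma_t$, $\tau=\log b$ and $V=\hat X_t/\sigma_t$. Then $\dd\tau=-\sigma_t^{-2}\dd t$, and \eqref{eq:ode} becomes $\dd V/\dd\tau=V+\sigma_t\hat s_t$. On a grid $T=t_0>\dots>t_n=\delta$, \emph{guided DDIM} \cite[Algorithm~2]{DN21} is the recursion
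\begin{equation}\label{eq:ddim}
V_{l+1}=V_l+(e^{\tau_{l+1}-\tau_l}-1)\big(V_l+\sigma_{t_l}\hat s_{t_l}(\hat X_{t_l})\big).
\end{equation}
Its \emph{mesh} is $\max_l(\tau_{l+1}-\tau_l)$.

\subsection{Smoothness and accuracy of the classifier}
Fix a universal constant $C_*\ge64$.

\begin{assumption}\label{ass}
Let $R\ge1$, $L\ge d$ and $\varepsilon\in(0,1)$. The classifier is jointly measurable in $(t,x)$, and the following hold for all $t\in[\delta,T]$.
\begin{enumerate}[label=(\arabic*)]
\item $|\fX_0|\le R$ almost surely, and $\pi_y:=P_{\rm data}(y)>0$.
\item $\log\hat p_t(y\mid\cdot)\in C^2(\R^d)$, with $|\nabla\log\hat p_t(y\mid x)|\le2\lambda_t\sigma_t^{-2}R$ and $|\Delta\log\hat p_t(y\mid x)|\le2\lambda_t^2\sigma_t^{-4}R^2$.
\item For every $\eta\in(0,1)$ and $x\sim p_t(\cdot\mid y)$, each of the bounds
\[
|\nabla\log\hat p_t(y\mid x)|\le C_*\sigma_t^{-1}\sqrt{L+\log(1/\eta)},\qquad |\Delta\log\hat p_t(y\mid x)|\le C_*\sigma_t^{-2}\big(L+\log(1/\eta)\big)
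\]
fails with probability at most $\eta/\pi_y$.
\item $\E_{x\sim p_t}\big[\KL(p_t(\cdot\mid x)\,\|\,\hat p_t(\cdot\mid x))\big]\le\varepsilon^2$.
\end{enumerate}
\end{assumption}

For $L=d$ and $\varepsilon\le\pi_y/\sqrt2$, these are the hypotheses of \cite[Theorem~3.3]{SBW26}, imposed at every time. That paper asks for (3) only when $\eta$ is sufficiently small. We read this as $\eta$ below a universal constant, which is equivalent to (3) after enlarging $C_*$.

\section{Main results}\label{sec:main}

\subsection{Smoothness and small cross-entropy do not ensure the right class}

\begin{theorem}\label{thm:lower}
There is a universal $c_0>0$ such that the following holds for all large $d$ and all $L\in[d,d^2]$. Let $Y$ be uniform on $\{\pm1\}$, let $\fX_0=(a,\dots,a,Y)$ with $a>0$ chosen so that $|\fX_0|=R=\sqrt L$, and let $y=1$. There is a classifier, infinitely differentiable in $x$, that satisfies Assumption~\ref{ass} with
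\[
\varepsilon=\exp\Big(-c_0\min\Big\{\frac{L^{2/3}}{\log^3d},\,d\Big\}\Big),
\]
and for which, with probability at least $1-1/d$, the output of the guided ODE satisfies
\[
p_\delta(y\mid\hat X_\delta)\le d^{-4},\qquad |(\hat X_\delta)_d+\lambda_\delta|\le5\sigma_\delta\log d,\qquad |\hat X_\delta-X_\delta|\ge1.
\]
The same holds for guided DDIM on every grid of mesh at most $d^{-50}$. Moreover, the classifier satisfies (2) and (3) also with the Frobenius norm of the Hessian in place of its trace.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}
For $L=d$, the data are two binary images that differ in the last pixel. The requested class has that pixel equal to $1$, and the sampler returns a value near $-1$ when $\delta$ is small. For the same classifier, \cite[Theorem~3.3]{SBW26} bounds the mean squared guidance error by $\exp(-\widetilde\Omega(d^{2/3}))$ when $T$ and $1/\delta$ are polynomial in $d$. The guided SDE therefore has KL error of that order.
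\end{remark}

We outline the construction. The classifier first pulls $m$ coordinates of the sample toward a lattice of spacing about $2^{-m}$. A perturbation of size about $4^{-m}$ is enough for this. The sample now lies in a set of probability $e^{-\Omega(m)}$, on which the classifier can be changed at almost no cost in cross-entropy. Then $m$ stages merge neighboring clusters, and each stage doubles the spacing. Once the spacing is macroscopic, a smooth classifier can recognize the sample and misdirect it.

The Laplacian bound limits the speed of the stages. A sum of $m$ one-dimensional potentials that completes a stage in time $1/m$ has Laplacian of order $m^2$, which would allow only $m\approx L^{1/2}$. We instead move the clusters rigidly, using a potential that is odd about the center of each cluster. Its Laplacian then has mean zero under every Gaussian blur of the sample, and so has typical size about $m^{3/2}$. Truncating through the resolvent of $\Delta$ turns this typical bound into a pointwise one and barely affects the trajectory. This allows $m\approx L^{2/3}$.

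\subsection{A matching guarantee for all bounded data}

\begin{theorem}\label{thm:upper}
There are universal constants $C_1,C_2$, with $C_1^2\ge2C_2$, such that the following holds. Suppose that Assumption~\ref{ass} holds, put $\Lambda=T+\log\frac{LR}{\delta\pi_y}$, and assume that
\begin{equation}\label{eq:thr}
\log(1/\varepsilon)\ge C_1\min\{L^{2/3}\Lambda^{4/3},\,d\Lambda\}.
\end{equation}
Then, with probability at least $1-C_2\,d\Lambda^2/\log^2(1/\varepsilon)\ge1-\frac12d^{-1/3}$ over the initial point, every absolutely continuous solution of \eqref{eq:ode} satisfies
\[
\sup_{t\in[\delta,T]}|\hat X_t-X_t|\le\varepsilon^{1/40}.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The exponent arises as follows. Let $k=\log(1/\varepsilon)$, let $u$ be the error in log-probability, and suppose that the two trajectories are at distance $\rho$. Gaussians of width $r=\rho/\sqrt k$ around the two points have likelihood ratio $e^{O(k)}$. Since $u$ is of size $e^{-\Omega(k)}$ near the exact trajectory, $\nabla Q_ru$ is negligible at the perturbed point as well. The Laplacian bound gives $|\nabla u-\nabla Q_ru|=\widetilde O(Lr)$. Hence $\rho$ grows at rate $\widetilde O(L/\sqrt k)$ from an initial size $e^{-\Omega(k)}$, and it stays small if $k^{3/2}\gg L$.

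\subsection{The critical cross-entropy}

Let $\varepsilon_{\rm crit}(d,L)$ be the supremum of those $\varepsilon$ for which Assumption~\ref{ass}, with $R=\sqrt L$ and $\pi_y\ge1/2$, implies that the guided ODE has $|\hat X_\delta-X_\delta|<1$ with probability at least $1/2$. The two theorems immediately give the following.

\begin{corollary}\label{cor:crit}
If $d$ is large, $L\in[d,d^2]$ and $T+\log(1/\delta)\lesssim\log d$, then
\[
\min\Big\{\frac{L^{2/3}}{\log^3d},\,d\Big\}\lesssim\log\frac1{\varepsilon_{\rm crit}(d,L)}\lesssim\min\big\{L^{2/3}\log^{4/3}d,\;d\log d\big\}.
\]
In particular, $\varepsilon_{\rm crit}=\exp(-\widetilde\Theta(d^{2/3}))$ under the assumptions of \cite{SBW26}.
\end{corollary}

The threshold is insensitive to the definition of success. Below it, the sampler tracks individual trajectories. Above it, even the label of the output can be wrong.

\section{Conclusion}

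Under the smoothness conditions of \cite{SBW26}, stochastic guidance tolerates an inverse polynomial cross-entropy error, while deterministic guidance tolerates only $\exp(-\widetilde\Theta(d^{2/3}))$. This is a worst-case statement in exact arithmetic. Our classifier has exponentially fine features, and we do not claim that training produces such classifiers. The example shows that cross-entropy, gradient norm and Hessian trace cannot certify a classifier for DDIM at any polynomial accuracy.

Several questions remain. Our two bounds differ by logarithmic factors in the exponent, and the positive result is proved only in continuous time with an exact unconditional score. We also do not know the exponent when the nuclear norm of the Hessian is bounded in place of its trace.

\appendix

\section{Proofs of the main theorems}\label{app:main}

\subsection{A potential that merges clusters quickly}\label{app:merge}

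The next lemma provides one stage of the construction. In each of $m$ coordinates, two clusters of half-width $\beta$ start at $\pm1/2$ and move toward each other until they almost touch. The essential feature is that (a) grows like $\sqrt m$ rather than $m$.

\begin{lemma}\label{lem:merge}
Let $d$ be large, $1\le m\le d$ and $\beta\in[0,1/16]$. Put $D=\log(4m)$, $\theta(s)=(\frac12-\beta)e^{-s}$ and $c(s)=\beta+\theta(s)$. There are smooth functions $U_s:\R^m\to(-\infty,0]$, $s\in[0,D]$, of period $2$ in each coordinate, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $|\nabla U_s|+|\Delta U_s|+\|\nabla^2U_s\|_F\lesssim\sqrt m\log^{7/2}d$ everywhere, and $s\mapsto\nabla U_s(x)$ is $O(d^2)$-Lipschitz.
\item The average of $|U_s|$ over $[-1,1]^m$ is at most $d\,(3/4)^m$.
\item Let $\omega_1,\dots,\omega_m,o_1,\dots,o_m$ be independent, where each $\omega_j$ is a uniform sign and each $o_j$ is symmetric with $|o_j|\le\beta$. Put $\zeta(s)=c(s)\omega+o$. Then for every $s$,
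\[
\E\sup_{|x-\zeta(s)|_\infty\le d^{-3}}|\nabla U_s(x)-\zeta'(s)|\le d^{-9}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We suppress $s$. Note that $1/(10m)\le\theta\le c\le1/2$ and $c'=\theta'=-\theta$.

\emph{The one-dimensional potential.} Let $\mathrm{Tri}_c$ be the $4c$-periodic function equal to $c-|x|$ on $[-2c,2c]$. Fix a smooth even probability density $\varrho$ supported in $[-\frac12,\frac12]$, and define
\[
w(x)=\theta\int\mathrm{Tri}_c(x-\theta r)\varrho(r)\,\dd r,\qquad\text{so that}\qquad w''(x)=-2\sum_{n\in\mathbb Z}(-1)^n\varrho\Big(\frac{x-2cn}{\theta}\Big).
\]
The summands have disjoint supports, so $|w|,|w'|,|w''|\lesssim1$ and $|w'''|\lesssim m$. The function $w$ is even, and it is odd about each of $c$ and $-c$. The points $\pm c$ are at distance $\beta+\theta$ from the kinks of $\mathrm{Tri}_c$, so
\begin{equation}\label{eq:rigid}
w'(x)=\mp\theta\qquad\text{whenever }|x\mp c|\le\beta+\theta/2 .
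\end{equation}
Set $\alpha=(200\log d)^2$, $B=10\alpha\sqrt{m\log d}$ and $g=\alpha w-w''$. Then $g$ is odd about $\pm c$. Since $|w|\le1/4$, we have $|g|\le\alpha$ and $|g'|\lesssim d$ for large $d$. We also have $|\partial_sg|\lesssim d$ on $[-1,1]$. Indeed, $|\partial_c\mathrm{Tri}_c(x)|\le1+|x|/c$ gives $|\partial_sw|\lesssim1$ there, and the argument of a nonzero summand of $w''$ has $s$-derivative $2n+O(1)=O(m)$.

\emph{Truncation.} Let $W(x)=\sum_jw(x_j)$ and $G(x)=\sum_jg(x_j)=(\alpha-\Delta)W(x)$. Fix a smooth $\phi:\R\to[0,1]$ that equals $1$ on $[-\frac{11}{16},\frac{11}{16}]$ and vanishes outside $[-\frac34,\frac34]$. Fix a smooth $1$-Lipschitz map $\mathrm{clip}:\R\to[-2B,2B]$ that is the identity on $[-B,B]$. Define
\[
f(x)=\big(\mathrm{clip}(G(x))-2B\big)\prod_{j=1}^m\phi(x_j)\qquad(x\in[-1,1]^m),
\]
extend $f$ periodically, and set $U=\cR f$, where $\cR=(\alpha-\Delta)^{-1}$ is the resolvent of Lemma~\ref{lem:res}.

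The function $f$ is smooth, with $-4B\le f\le0$ and $|\partial_sf|\lesssim d^2$. For large $d$, both $|\nabla f|$ and $|\nabla G|$ are at most $d^2$. Thus $U\le0$, and Lemma~\ref{lem:res} gives (a). The average of $U$ is that of $f/\alpha$, and $f$ is supported on a fraction $(3/4)^m$ of the cube. Since $4B/\alpha\le d$, this gives (b).

\emph{Proof of (c).} On the open set $\mathcal O=\{|x|_\infty<\frac{11}{16},\ |G(x)|<B\}$ we have $\nabla f=\nabla G$. Since $W=\cR G$,
\[
|\nabla U(x)-\nabla W(x)|=|\cR(\nabla f-\nabla G)(x)|\le d^2\,\PP(x+N\notin\mathcal O),
\]
where $N=\sqrt{2E/\alpha}\,\xi$ is as in Lemma~\ref{lem:res}. Suppose that $|x-\zeta|_\infty\le d^{-3}$. Then $\nabla W(x)=-\theta\omega=\zeta'$ by \eqref{eq:rigid}. Also $|\zeta|_\infty\le9/16$ and $|G(x+N)-G(\zeta+N)|\le1$. Hence $x+N\in\mathcal O$ as soon as $|N|_\infty\le1/16$ and $|G(\zeta+N)|\le B/2$. The expectation in (c) is therefore at most
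\[
d^2\big[\PP(|N|_\infty>1/16)+\PP(|G(\zeta+N)|>B/2)\big].
\]
The first probability is at most $me^{-\sqrt\alpha/16}=md^{-12.5}$. For the second, condition on $E$. The variables $g(c\omega_j+o_j+N_j)$ are then independent and bounded by $\alpha$. They have mean zero, because $o_j+N_j$ is symmetric and independent of $\omega_j$, and $g$ is odd about $\pm c$. Hoeffding's inequality gives the bound $2\exp(-B^2/(8m\alpha^2))=2d^{-12.5}$. This proves (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Throughout, $d$ is large. For a small universal $c_1>0$, set
\[
m=\min\big\{\lfloor c_1L^{2/3}/\log^3d\rfloor,\ d-1\big\},\qquad \ell_i=2^{i-m}/\log d\quad(0\le i\le m).
\]

\paragraph{Standardized coordinates.}
Let $x^+=(a,\dots,a,1)$ and $z=(x-\lambda_tx^+)/\sigma_t$. We use $\tau$ as time, and in this subsection derivatives of the classifier are taken in $z$. The true posterior is
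\[
p:=p_t(1\mid x)=\frac{e^A}{1+e^A},\qquad A=2bv,\qquad v=x_d/\sigma_t=z_d+b .
\]
Under $p_t(\cdot\mid y)$, the vector $z$ is standard Gaussian. Its first $m$ coordinates $z_{[m]}$ are standard Gaussian under $p_t$ as well. By Poisson summation, a standard Gaussian modulo $\ell_m$ has density at most $1+2\sum_{n\ge1}e^{-2\pi^2n^2/\ell_m^2}\le1+d^{-2}$ relative to the uniform law. Consequently,
\begin{equation}\label{eq:unif}
z_{[m]}\bmod\ell_m\ \text{ has density at most $2$ relative to the uniform law on }[0,\ell_m)^m .
\end{equation}
If $\hat p_t(1\mid x)=p\,e^{u_\tau(z)}$, then $V+\sigma_t\hat s_t=bx^++\nabla u_\tau$. Since $V=z+bx^+$, the two samplers become
\begin{equation}\label{eq:z}
\frac{\dd z}{\dd\tau}=\nabla u_\tau(z),\qquad z(\tau_{l+1})=z(\tau_l)+(e^{\tau_{l+1}-\tau_l}-1)\nabla u_{\tau_l}(z(\tau_l)).
\end{equation}
They start at a point $Z\sim N(0,I_d)$, and the exact trajectory is $z\equiv Z$. Because $T\ge4$ and $\delta\le1/4$, time starts below $-3$ and ends above $0$.

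\paragraph{Classifier construction.}
Fix a smooth $1$-periodic $h_0:\R\to[0,1]$ that vanishes on $[\frac38,\frac58]$ and equals $1$ on $[-\frac14,\frac14]$. Put $H(z)=\sum_{j\le m}h_0(z_j/\ell_m)$. This function vanishes on the open set
\[
F=\{z:\ z_j/\ell_m\bmod1\in(\tfrac38,\tfrac58)\text{ for all }j\le m\}.
\]
We specify $\hat p=\hat p_t(1\mid x)$ and give the other label probability $1-\hat p$. For $\tau<0$ we take $\hat p=pe^{u_\tau}$, where $u_\tau=0$ for $\tau<-3$ and $u_\tau\le0$ is defined below.

\emph{Phase 1, $\tau\in[-3,-2)$.} Let $u_\tau(z)=-\dfrac{13\,\ell_0^2\log d}{4\pi^2}\sum_{j\le m}\big(1+\cos(2\pi z_j/\ell_0)\big)$.

\emph{Phase 2, $\tau\in[-2,-1)$.} Divide this interval into consecutive stages $i=0,\dots,m-1$, with lengths proportional to $1/m+\ell_i$. Write the length of stage $i$ as $D/\nu_i$, where $D=\log(4m)$. Since $\sum_{i<m}(1/m+\ell_i)\le2$,
\begin{equation}\label{eq:rates}
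\nu_i\le2mD,\qquad\nu_i\ell_i\le2D .
\end{equation}
Let $\beta_0=0$, let $\theta^{(i)},c^{(i)},U^{(i)}$ be given by Lemma~\ref{lem:merge} with $\beta=\beta_i$, and let $\beta_{i+1}=\beta_i+\theta^{(i)}(D)/2$. Then $\beta_{i+1}\le\beta_i+1/(16m)$, so $\beta_i\le1/16$ for all $i\le m$. During stage $i$, let $s\in[0,D)$ be $\nu_i$ times the time elapsed in the stage, and set
\[
u_\tau(z)=\nu_i\ell_i^2\,U^{(i)}_s\big(z_{[m]}/\ell_i-(1,\dots,1)\big).
\]

\emph{Phase 3, $\tau\in[-1,0)$.} Fix a smooth compactly supported $\psi:\R\to[0,6]$ with $\psi'=1$ on $[-2,2]$. With $K=4\log d$, let $u_\tau(z)=-K^2\psi(z_d/K)\,e^{-H(z)}$.

\emph{Phase 4, $\tau\ge0$.} Let $\hat p=(1-e^{-m})\big(p+(1-p)e^{-H}\big)=(1-e^{-m})\dfrac{e^A+e^{-H}}{1+e^A}$.

\paragraph{Smoothness.}
For a symmetric matrix $S$, write $[S]=\max\{|\mathrm{Tr}\,S|,\|S\|_F\}$. We claim that
\begin{equation}\label{eq:smooth}
|\nabla\log\hat p|\le2b(1-p)+10^{-3}\sqrt L\,\mathbf 1_{\tau\ge-3},\qquad[\nabla^2\log\hat p]\le8b^2(1-p)+10^{-3}L\,\mathbf 1_{\tau\ge-3}.
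\end{equation}
The true posterior has $|\nabla\log p|=2b(1-p)$ and $[\nabla^2\log p]\le4b^2(1-p)$. Also $|\nabla H|^2+[\nabla^2H]\lesssim m\log^2d$. In Phases 1 and 3, differentiation gives $|\nabla u|^2+[\nabla^2u]\lesssim m\log^6d=o(L)$. In Phase 2, Lemma~\ref{lem:merge}(a) and \eqref{eq:rates} give
\[
|\nabla u|\lesssim\sqrt m\log^{9/2}d=o(\sqrt L),\qquad[\nabla^2u]\lesssim m^{3/2}\log^{9/2}d\le c_1^{3/2}L .
\]
This proves \eqref{eq:smooth} for $\tau<0$ if $c_1$ is small. In Phase 4, put $\tilde p=e^A/(e^A+e^{-H})\in[p,1]$. Then
\begin{align*}
\nabla\log\hat p&=(\tilde p-p)\nabla A-(1-\tilde p)\nabla H,\\
\nabla^2\log\hat p&=\tilde p(1-\tilde p)(\nabla A+\nabla H)^{\otimes2}-(1-\tilde p)\nabla^2H-p(1-p)(\nabla A)^{\otimes2}.
\end{align*}
Since $|\nabla A|=2b$ and $\nabla A\perp\nabla H$, the claim follows in this phase too.

In the variable $z$, condition (2) reads $|\nabla\log\hat p|\le2b\sqrt L$ and $|\Delta\log\hat p|\le2b^2L$. It follows from \eqref{eq:smooth}, because $b^2\ge e^{-6}>10^{-3}$ when $\tau\ge-3$. For (3), note that $b^2(1-p)\le1+4z_d^2$. Indeed, either $b^2\le4z_d^2$, or $A\ge b^2$ and $b^2(1-p)\le b^2e^{-b^2}\le1$. Since $\PP(z_d^2>2\log(1/\eta))\le\eta$ under $p_t(\cdot\mid y)$, condition (3) holds with $C_*=64$. Both arguments cover the Frobenius norm.

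\paragraph{Conditional KL.}
For $\tau<0$ we have $\hat p=pe^u\le p$, so the pointwise KL divergence is at most $|u|$. In Phase 1, $|u|\le d\,4^{-m}$. In Phase 2, Lemma~\ref{lem:merge}(b), \eqref{eq:unif} and \eqref{eq:rates} give $\E|u|\le4Dd(3/4)^m$. In Phase 3, $|u|\le6K^2e^{-H}$, and \eqref{eq:unif} gives
\[
\E e^{-H}\le2\big((1+e^{-1})/2\big)^m\le2(3/4)^m .
\]
In Phase 4, we have $\hat p\ge(1-e^{-m})p$ and $1-\hat p\ge(1-p)\big(1-(1-e^{-m})e^{-H}\big)$. The pointwise KL divergence is therefore at most
\[
-\log(1-e^{-m})-\log\big(1-(1-e^{-m})e^{-H}\big)\le2e^{-m}+me^{-H},
\]
where we used convexity in the variable $e^{-H}\in[0,1]$. Since $\log(4/3)>1/4$ and $m\ge\sqrt d$, condition (4) holds with $\varepsilon^2=e^{-m/4}$. This gives the stated $\varepsilon$ for a suitable $c_0$.

\paragraph{Reduction of DDIM to the ODE.}
Call Phase 1, each stage $i$ of Phase 2, and Phase 3 a \emph{segment}, with \emph{scale} $\ell_0$, $\ell_i$ and $1$ respectively. The scales are nondecreasing in time. Within a segment of scale $\ell$, the field $\nabla u_\tau(z)$ is bounded by $d^5\ell$, is $d^5$-Lipschitz in $z$, and is $d^5\ell$-Lipschitz in $\tau$.

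Interpolate DDIM by replacing $\tau_{l+1}$ with $\tau\in[\tau_l,\tau_{l+1}]$ in \eqref{eq:z}, and let $h\le d^{-50}$ be the mesh. On a step that starts in the current segment, $|z'(\tau)-\nabla u_\tau(z(\tau))|\lesssim hd^{10}\ell$. A step that starts earlier covers at most time $h$ of the segment, and on it the same quantity is $O(d^5\ell)$. Hence
\begin{equation}\label{eq:resid}
\int_{\rm segment}|z'(\tau)-\nabla u_\tau(z(\tau))|\,\dd\tau\le d^{-30}\ell .
\end{equation}
The ODE satisfies \eqref{eq:resid} trivially, so we treat the two samplers together.

\paragraph{The trajectory in Phase 1.}
For $0\le i\le m$, let $\kappa^{(i)}\in\R^m$ be the center of the cube of the grid $\ell_i\mathbb Z^m$ that contains $Z_{[m]}$. By \eqref{eq:unif}, with probability at least $1-4d^{-2}$, every $Z_j/\ell_0$ with $j\le m$ is at distance at least $d^{-3}$ from $\mathbb Z$. Under the ODE, the angle $\varphi=2\pi(z_j-\kappa^{(0)}_j)/\ell_0$ obeys $\varphi'=-13(\log d)\sin\varphi$. Thus $|\tan(\varphi/2)|$ starts below $d^3$ and shrinks by the factor $d^{-13}$. By Gr\"onwall's inequality, the error \eqref{eq:resid} moves the endpoint by at most $d^{-17}\ell_0$. On this event,
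\begin{equation}\label{eq:ph1}
|z_{[m]}(-2)-\kappa^{(0)}|_\infty\le2d^{-10}\ell_0 .
\end{equation}

\paragraph{The trajectory in Phase 2.}
Write $\kappa^{(i)}=\kappa^{(i+1)}+\ell_i\omega^{(i)}/2$ with $\omega^{(i)}\in\{\pm1\}^m$, and define
\[
o^{(0)}=0,\qquad\zeta^{(i)}(s)=c^{(i)}(s)\,\omega^{(i)}+o^{(i)},\qquad o^{(i+1)}=\zeta^{(i)}(D)/2 .
\]
By induction, $|o^{(i)}|_\infty\le\beta_i$. The \emph{ideal path} is $\kappa^{(i+1)}+\ell_i\zeta^{(i)}(s)$ during stage $i$. It runs from $\kappa^{(i)}+\ell_io^{(i)}$ to $\kappa^{(i+1)}+\ell_{i+1}o^{(i+1)}$. It is therefore continuous, and it starts at $\kappa^{(0)}$.

The entries of $\omega^{(0)},\dots,\omega^{(m-1)}$ encode the first $m$ binary digits of the numbers $Z_j/\ell_m\bmod1$. Under the uniform law they are independent uniform signs, and $o^{(i)}$ is a fixed linear combination of $\omega^{(0)},\dots,\omega^{(i-1)}$. So Lemma~\ref{lem:merge}(c) applies under that law. Let $\Gamma_i(s)$ be the supremum appearing there for stage $i$. By \eqref{eq:unif},
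\[
\E\sum_{i<m}\int_0^D\Gamma_i(s)\,\dd s\le2mDd^{-9}\le d^{-7}.
\]
With probability at least $1-d^{-3}$, the sum is therefore at most $d^{-4}$.

During stage $i$, put $\bar x=(z_{[m]}-\kappa^{(i+1)})/\ell_i$. The entries of $\kappa^{(i+1)}/\ell_i$ are odd integers. By periodicity, $\dd\bar x/\dd s=\nabla U^{(i)}_s(\bar x)$ up to an error whose integral is at most $d^{-30}$. As long as the deviation $|\bar x-\zeta^{(i)}|_\infty$ is at most $d^{-3}$, it grows by at most $\int_0^D\Gamma_i+d^{-30}$ during stage $i$. It is halved at each change of stage. By \eqref{eq:ph1} and
\[
2d^{-10}+d^{-4}+md^{-30}<d^{-3},
\]
it never reaches $d^{-3}$. Thus $|z_{[m]}(-1)-\kappa^{(m)}|_\infty\le(\frac1{16}+d^{-3})\ell_m$, and $z(-1)$ lies in $F$ at distance at least $\ell_m/32$ from the boundary. So far $z_d=Z_d$.

\paragraph{The trajectory in Phases 3 and 4.}
Assume also that $|Z_d|\le\log d$. The three events together have probability at least $1-1/d$. In Phase 3, $\nabla u=(0,\dots,0,-K)$ on $F\cap\{|z_d|\le2K\}$. By \eqref{eq:resid}, the path stays in this set. Phase 4 begins at $\tau=0$, or at the first grid point with $\tau\ge0$ for DDIM. At that moment,
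\[
z\in F,\qquad z_d=Z_d-K+o(1),\qquad b\in[1,2],\qquad v\le-2\log d .
\]
In Phase 4 the classifier is constant on $F$. There, Tweedie's formula gives $V+\sigma_t\hat s_t=b\,(a,\dots,a,\tanh(bv))$. Hence $z_{[m]}$ stays fixed, and $\dd v/\dd b=\tanh(bv)$. DDIM performs Euler steps in the variable $b$ for this equation. In both cases $v$ decreases, so $v\le-2\log d$ throughout. At the final time,
\[
p_\delta(y\mid\hat X_\delta)\le e^{2bv}\le d^{-4}.
\]
Moreover $0\le1+\tanh(bv)\le2d^{-4b}$, and one step at most doubles $b$. So $v+b$ increases by at most $\int_1^\infty2d^{-2b}\dd b\le1$. It starts at $z_d+2b$ and therefore ends in $Z_d-K+[1,6]$. In particular $|v+b|\le5\log d$ and $v+b\le Z_d$. The remaining two claims follow from
\[
(\hat X_\delta)_d=\sigma_\delta(v+b)-\lambda_\delta,\qquad(X_\delta)_d=\sigma_\delta Z_d+\lambda_\delta,\qquad2\lambda_\delta\ge1. \tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

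Write $\mu_t=p_t(\cdot\mid y)$, $u_t=\log\hat p_t(y\mid\cdot)-\log p_t(y\mid\cdot)$ and $k=\log(1/\varepsilon)$. The drift in \eqref{eq:ode} is $x+\nabla\log\mu_t(x)+\nabla u_t(x)$. Let $M=8R^3/\delta^3$. Since $\sigma_t^2\ge\delta$, condition (2) and Lemma~\ref{lem:true}(a) show that $M$ bounds $|\nabla u_t|$, $|\Delta u_t|$ and the operator norm of $\nabla^3\log\mu_t$. We have
\[
\log M\lesssim\Lambda,\qquad\int_\delta^T\sigma_t^{-2}\dd t\le T+\tfrac12\log(1/\delta)\le\Lambda,\qquad k\ge C_1\Lambda .
\]
The inequalities below hold once $C_1$ is large enough.

\paragraph{Choice of parameters.}
If $k\ge C_1L^{2/3}\Lambda^{4/3}$, set $q=\sqrt k/4$. Otherwise $k\ge C_1d\Lambda$, and we set $q=L\Lambda$. In both cases,
\begin{equation}\label{eq:q}
2\le q\le e^{k/32},\qquad\min\{e^{q^2/2},q^d\}\le e^{k/32},\qquad\frac{L\Lambda(\Lambda+\log k)}{q}\lesssim\frac{\log C_1}{C_1}\,k .
\end{equation}
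To check the last inequality, divide by $k$. The left side is then decreasing in $k$, so it suffices to substitute the smallest $k$ allowed in each case.

Let $\rho_0=e^{-k/20}$, and let $\cJ$ be the set of radii $2^j\rho_0$, $j\ge0$, that are at most $2e^{-k/40}$. Then $|\cJ|\le k$, and Lemma~\ref{lem:true}(c) applies to every radius up to $2e^{-k/40}$.

\paragraph{Two exceptional sets.}
Let $\vartheta=e^{-k/2}$ and $\cB_t=\{|u_t|>\vartheta\}$. The inequality $\KL(P\|P')\ge\sum(\sqrt P-\sqrt{P'})^2$ and condition (4) give $\E_{\mu_t}(1-e^{u_t/2})^2\le\varepsilon^2/\pi_y$. On $\cB_t$ we have $|1-e^{u_t/2}|\ge\vartheta/3$. Hence
\begin{equation}\label{eq:bad1}
\mu_t(\cB_t)\le9e^{-k}/\pi_y .
\end{equation}
Next apply condition (3) and Lemma~\ref{lem:true}(b) with $\eta=\pi_y(2kqM)^{-8d}$. They give a level $K_t$ such that the set $\cB'_t=\{|\Delta u_t|>K_t\}$ satisfies
\begin{equation}\label{eq:bad2}
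\mu_t(\cB'_t)\le3(2kqM)^{-8d},\qquad K_t\lesssim\sigma_t^{-2}L(\Lambda+\log k).
\end{equation}
Define
\[
I_t=2Me^{k/32}\sum_{\rho\in\cJ}\big(Q_{\rho/q}\mathbf 1_{\cB_t}+Q_\rho\mathbf 1_{\cB_t}\big)^{1/2},\qquad I'_t=M\sum_{\rho\in\cJ}\big(2(qM)^dQ_\rho\mathbf 1_{\cB'_t}\big)^{1/2}.
\]
Jensen's inequality, Lemma~\ref{lem:true}(c), \eqref{eq:bad1} and \eqref{eq:bad2} give
\begin{equation}\label{eq:EI}
\E_{\mu_t}I_t\le7kM\pi_y^{-1/4}e^{-7k/32}\le e^{-k/5},\qquad\E_{\mu_t}I'_t\le3kM(qM)^{d/2}(2kqM)^{-2d}\le1/k .
\end{equation}

\paragraph{The guidance error near a typical point.}
We claim that for every $\rho\in\cJ$ and \emph{all} $x,x'$ with $|x'-x|\le\rho$,
\begin{equation}\label{eq:key}
|\nabla u_t(x')|\le e^{-k/5}+I_t(x)+\frac\rho q\big(K_t+1+I'_t(x)\big).
\end{equation}
Drop the index $t$ and put $r=\rho/q$. Write $u=\tilde u+(u-\tilde u)$, where $\tilde u$ is $u$ truncated to $[-\vartheta,\vartheta]$. The second summand is Lipschitz, with gradient $\mathbf 1_{\cB}\nabla u$ almost everywhere. By Lemma~\ref{lem:gauss}(a),
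\[
|\nabla Q_ru(x')|\le\vartheta/r+MQ_r\mathbf 1_{\cB}(x').
\]
Here $\vartheta/r\le q\vartheta/\rho_0\le e^{-k/5}$. The second term is at most $I(x)$, by Lemma~\ref{lem:gauss}(b) and the middle inequality of \eqref{eq:q}.

It remains to remove the smoothing. The heat equation gives $\partial_sQ_su=sQ_s\Delta u$. Also $\nabla Q_su\to\nabla u$ as $s\to0$, since $\nabla u$ is bounded and continuous. By Lemma~\ref{lem:gauss}(a),
\[
|\nabla u(x')-\nabla Q_ru(x')|\le\int_0^r\big(Q_s|\Delta u|^2(x')\big)^{1/2}\dd s\le rK+M\int_0^r\big(Q_s\mathbf 1_{\cB'}(x')\big)^{1/2}\dd s .
\]
The range $s\le r/M$ contributes at most $r$ to the last term. For $s\in[r/M,r]$, Lemma~\ref{lem:gauss}(b) gives $Q_s\mathbf 1_{\cB'}(x')\le2(qM)^dQ_\rho\mathbf 1_{\cB'}(x)$, so this range contributes at most $rI'(x)$. This proves \eqref{eq:key}.

\paragraph{Comparison of the trajectories.}
Consider the event
\[
\int_\delta^TI_t(X_t)\,\dd t\le e^{-k/10},\qquad\int_\delta^TI'_t(X_t)\,\dd t\le\frac k{200},\qquad\int_\delta^T\|\nabla^2\log\mu_t(X_t)\|_F\,\dd t\le\frac k{200}.
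\]
It depends only on the exact trajectory, whose marginals are $\mu_t$. By \eqref{eq:EI}, Lemma~\ref{lem:true}(d) and Markov's inequality, it fails with probability at most $C_2d\Lambda^2/k^2$, where $C_2$ does not depend on $C_1$. We enlarge $C_1$ so that $C_1^2\ge2C_2$. Since \eqref{eq:thr} implies $k\ge C_1d^{2/3}\Lambda$, the failure probability is at most $\frac12d^{-1/3}$.

Work on this event, and put $D_t=|\hat X_t-X_t|$, so that $D_T=0$. Suppose that $D_t\le e^{-k/40}$. Then $MD_t\le1$. By Taylor's theorem, the exact drift differs between $\hat X_t$ and $X_t$ by at most $(2+\|\nabla^2\log\mu_t(X_t)\|_F)D_t$. Apply \eqref{eq:key} with the smallest $\rho\in\cJ$ that is at least $D_t$, for which $\rho\le2(D_t+\rho_0)$. For almost every such $t$,
\[
-\frac{\dd}{\dd t}D_t\le a_t(D_t+\rho_0)+e^{-k/5}+I_t(X_t),\qquad a_t=2+\|\nabla^2\log\mu_t(X_t)\|_F+\frac2q\big(K_t+1+I'_t(X_t)\big).
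\]
By \eqref{eq:q} and \eqref{eq:bad2}, $\int_\delta^Ta_t\,\dd t\le3T+k/100+O(k\log C_1/C_1)\le k/50$. Until $D_t$ first reaches $e^{-k/40}$, Gr\"onwall's inequality therefore gives
\[
D_t\le\big(\rho_0+Te^{-k/5}+e^{-k/10}\big)e^{k/50}\le3e^{-3k/100}<e^{-k/40}.
\]
So $D_t$ never reaches $e^{-k/40}=\varepsilon^{1/40}$. \hfill$\square$

\section{Supporting lemmas}\label{app:lemmas}

The facts in this appendix are standard, and we include short proofs for completeness. The first inequality in Lemma~\ref{lem:gauss}(b) is the Gaussian case of Wang's Harnack inequality \cite{Wan97}. The posterior bounds in Lemma~\ref{lem:true}(a,b) appear in \cite[Appendix~B]{SBW26}, and the estimate behind Lemma~\ref{lem:true}(d) is used in \cite{BBDD24}.

\begin{lemma}\label{lem:gauss}
Let $f$ be bounded and measurable, let $\cB\subseteq\R^d$ be a Borel set, and let $r>0$.
\begin{enumerate}[label=(\alph*)]
\item $|\nabla Q_rf|\le r^{-1}(Q_rf^2)^{1/2}$ and $\|\nabla^2Q_rf\|_F\le\sqrt2\,r^{-2}\sup|f|$. If $f$ is Lipschitz, then $\|\nabla^2Q_rf\|_F\le r^{-1}\sup|\nabla f|$.
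\item If $|x'-x|\le\rho$ and $r\le\rho/2$, then
\[
Q_r\mathbf 1_{\cB}(x')\le e^{\rho^2/(2r^2)}\big(Q_r\mathbf 1_{\cB}(x)\big)^{1/2}\qquad\text{and}\qquad Q_r\mathbf 1_{\cB}(x')\le2(\rho/r)^dQ_\rho\mathbf 1_{\cB}(x).
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:res}
Let $\alpha\ge2$ and $d\ge2$, and let $f:\R^m\to\R$ be smooth and bounded, with bounded derivatives. Put $\cR f=\int_0^\infty e^{-\alpha s}Q_{\sqrt{2s}}f\,\dd s$. Then $(\alpha-\Delta)\cR f=\cR(\alpha-\Delta)f=f$, and
\[
|\nabla\cR f|\le\sup|f|,\qquad|\Delta\cR f|\le2\sup|f|,\qquad\|\nabla^2\cR f\|_F\lesssim(\log d)\sup|f|+d^{-2}\sup|\nabla f| .
\]
Moreover $\alpha\cR f(x)=\E f(x+N)$, where $N=\sqrt{2E/\alpha}\,\xi$ with $E$ an independent standard exponential variable, and $\PP(|N_j|>r)=e^{-\sqrt\alpha\,r}$.
\end{lemma}

\begin{lemma}\label{lem:true}
Assume condition (1), and let $\mu_t=p_t(\cdot\mid y)$.
\begin{enumerate}[label=(\alph*)]
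\item $|\nabla\log p_t(y\mid x)|\le2R/\sigma_t^2$, $|\Delta\log p_t(y\mid x)|\le R^2/\sigma_t^4$, and $\nabla^3\log\mu_t$ has operator norm at most $8R^3/\sigma_t^6$.
\item $\mu_t\big(\sigma_t^2|\Delta\log p_t(y\mid\cdot)|>2d+4\log(1/\eta)\big)\le2\eta/\pi_y$ for $\eta\in(0,1)$.
\item If $r^2\le\sigma_t^2/(2\sqrt d)$, then $\E_{\mu_t}Q_r\mathbf 1_{\cB}\le2\mu_t(\cB)^{1/2}$ for every Borel set $\cB$.
\item With $S=\int_\delta^T\sigma_t^{-2}\dd t$, we have $\E\big(\int_\delta^T\|\nabla^2\log\mu_t(X_t)\|_F\,\dd t\big)^2\le dS(S+\frac12)$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:gauss}}
We have $\nabla Q_rf(x)=r^{-1}\E[f(x+r\xi)\xi]$ and $\nabla^2Q_rf(x)=r^{-2}\E[f(x+r\xi)(\xi\xi^\top-I)]$. Test these against a unit vector and a symmetric matrix of unit Frobenius norm, and apply the Cauchy--Schwarz inequality. This gives the first two bounds in (a). For the third, apply the first to each $\partial_jf$ and sum the squares.

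The likelihood ratio of $N(x',r^2I)$ to $N(x,r^2I)$ has second moment $e^{|x'-x|^2/r^2}$, so Cauchy--Schwarz gives the first bound in (b). The density ratio of $N(x',r^2I)$ to $N(x,\rho^2I)$ has maximum $(\rho/r)^d\exp\big(\frac{|x'-x|^2}{2(\rho^2-r^2)}\big)\le e^{2/3}(\rho/r)^d$, which gives the second. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:res}}
Since $Q_{\sqrt{2s}}=e^{s\Delta}$, integration by parts in $s$ gives the resolvent identities, and the substitution $s=E/\alpha$ gives the formula with $N$. The variable $N_j$ has characteristic function $\omega\mapsto\alpha/(\alpha+\omega^2)$, so it has a Laplace law with the stated tail. The identity $\Delta\cR f=\alpha\cR f-f$ bounds the Laplacian. The gradient bound follows from Lemma~\ref{lem:gauss}(a) and $\int_0^\infty e^{-\alpha s}(2s)^{-1/2}\dd s=\sqrt{\pi/(2\alpha)}\le1$. For the Hessian, use the third bound of Lemma~\ref{lem:gauss}(a) for $s\le d^{-4}$ and the second for $s>d^{-4}$. \hfill$\square$

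\subsection{Proof of Lemma~\ref{lem:true}}
(a) The function $\log\mu_t(x)+|x|^2/(2\sigma_t^2)$ is a log-Laplace transform. Its $n$th derivative is $(\lambda_t/\sigma_t^2)^n$ times the $n$th cumulant of $\fX_0$ given $\fX_t=x$ and $Y=y$. The same holds for $p_t$ without conditioning on $Y$. Now use $p_t(y\mid x)=\pi_y\mu_t(x)/p_t(x)$ and $|\fX_0|\le R$.

(b) Let $\xi$ be the noise in $\fX_t$. By the formulas in (a), $\sigma_t^2\Delta\log p_t(y\mid x)$ is the difference between the traces of $\mathrm{Cov}(\xi\mid\fX_t=x,Y=y)$ and $\mathrm{Cov}(\xi\mid\fX_t=x)$. Each trace is nonnegative and at most the corresponding conditional mean of $|\xi|^2$. We have $\E e^{|\xi|^2/4}=2^{d/2}$. By the inequalities of Jensen and Markov, the two traces exceed $2d+4\log(1/\eta)$ with probability at most $\eta$, under $\mu_t$ and $p_t$ respectively. Finally, $\mu_t\le p_t/\pi_y$.

(c) The likelihood ratio of $N(0,(\sigma_t^2+r^2)I)$ to $N(0,\sigma_t^2I)$ has second moment $(1-r^4/\sigma_t^4)^{-d/2}\le4$. Apply Cauchy--Schwarz under the joint law of $\fX_0$ and the noise, given $Y=y$.

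(d) Let $J_t=\E_{\mu_t}|\nabla\log\mu_t|^2$. Tweedie's formula and Jensen's inequality give $J_t\le d/\sigma_t^2$. When Gaussian noise of variance $s$ is added to a random vector, the Fisher information of the resulting density $f_s$ has derivative $-\E_{f_s}\|\nabla^2\log f_s\|_F^2$ in $s$ \cite{Vil00}. Rescaling by $\lambda_t$, with $s=e^{2t}-1$, gives $J_t'=2J_t-2\E_{\mu_t}\|\nabla^2\log\mu_t\|_F^2$. Multiply by $\sigma_t^2/2$ and integrate by parts, using $(\sigma_t^2)'=2\lambda_t^2$:
\[
\int_\delta^T\sigma_t^2\,\E_{\mu_t}\|\nabla^2\log\mu_t\|_F^2\,\dd t=\int_\delta^TJ_t\,\dd t-\tfrac12\big[\sigma_t^2J_t\big]_\delta^T\le d\big(S+\tfrac12\big).
\]
The claim follows from the Cauchy--Schwarz inequality in $t$. \hfill$\square$

\end{document}
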